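\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Npod}{N_{\mathrm{POD}}}

\title[PODNO with Few Modes]{PODNO with Few Modes: Sharp Universal Approximation for Generalized Spectral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In this paper, we determine how many modes a Generalized Spectral Operator (GSO) needs to be a universal approximator in $H^s$, for every $s\ge0$ and every dimension $d$. The known theorem for this class, whose main example is the Proper Orthogonal Decomposition Neural Operator (PODNO), requires $s>d/2$, a constant basis function, couplings between different modes, and a number of modes that grows with the accuracy. We remove all four requirements and give a necessary and sufficient condition on a fixed finite basis. The least possible number of modes is $1$ for $s<1/2$, $\min\{2,d\}$ for $s=1/2$, $\min\{3,d\}$ for $1/2<s<1$, and $d$ for $s\ge1$. For the $L^2$ POD basis of almost every set of smooth snapshots, $d+\min\{\max\{1,\lceil2s\rceil\},d+1\}$ modes suffice, and this number cannot be lowered. In both cases three layers are enough, while two never are.
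\end{abstract}
\maketitle

\section{Introduction}\label{intro}
Classical solvers treat a partial differential equation one instance at a time. Operator learning instead fits the whole solution map to data, as in DeepONet \cite{deeponet}, PCA-Net \cite{pcanet} and the Fourier Neural Operator (FNO) \cite{fno}. The kernel of FNO keeps only low frequencies, which is a drawback for oscillatory solutions. Cheng, Wang, Wang and Azaiez \cite{podno} therefore proposed PODNO, whose kernel uses the leading Proper Orthogonal Decomposition (POD) modes of the data. They called the analogous network over an arbitrary orthonormal system a Generalized Spectral Operator (GSO).

Universality theorems for such networks must give them access to the position $x$. Kovachki, Lanthaler and Mishra \cite{klm} use $x$-dependent biases for FNO. Lanthaler, Li and Stuart \cite{lls} show that one constant mode suffices if $x$ is supplied as an input. A GSO has neither device, and \cite[Theorem 3.1]{podno} proves its universality in $H^s$ under four restrictions: $s>d/2$; the basis is $H^s$-orthonormal and contains the constant function; the multipliers couple different modes; and the number $N$ of modes depends on the target and the tolerance. The closest later result known to us is due to Voderholzer, Vetter and O'Leary-Roseberry \cite[Theorem 4]{amor}. For a related architecture, they prove universality in $L^2$, on bounded inputs, with a fixed finite continuous basis that separates points. They too need the constant mode and the couplings, and their condition is only sufficient.

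These theorems do not cover the PODNO algorithm of \cite{podno}, which applies its multipliers mode by mode and uses a plain $L^2$ POD basis. In fact, a mode-wise GSO whose basis contains the constant function is never universal (Subsection \ref{ex:const}). We prove three results, valid for all $s\ge0$ and all compact sets of $L^2$ inputs. Theorem \ref{thm:uat} characterizes the finite bases that yield universality, with or without couplings, and shows that the least possible depth is three. Theorem \ref{thm:min} gives the least number of modes over all bases; for $s<1$ it is at most three in every dimension. Theorem \ref{thm:pod} gives the least number of POD modes that works for almost all smooth data. It shows in particular that the modes need not separate points when $s\le d/2$.

Several earlier ideas enter the proofs. Encoding an input by integrating pointwise features comes from \cite{klm,lls}, and producing modes from a constant channel appears in \cite{podno,amor}. The density condition below is a Sobolev counterpart of the one in Nachbin's theorem \cite{nachbin}. For Theorem \ref{thm:min} we combine the Baire category proof of the Menger--N\"obeling theorem \cite{hw} with projections onto cubical skeleta, used in fractional spaces by Brezis and Mironescu \cite{bm}. The obstructions are the distributional Jacobian \cite{bn} and the non-planarity of $K_5$. The two extreme values in Theorem \ref{thm:pod} are familiar: $2d+1$ from Whitney's theorem and its prevalent version \cite{syc}, whose covering argument we adapt, and $d+1$ from almost everywhere injectivity \cite{bgs}.

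Section \ref{setup} fixes the setting and the architecture. Section \ref{main} recalls the POD basis and states the theorems, and Section \ref{examples} applies them to examples. Section \ref{conclusion} concludes. The proofs are in Appendices \ref{app:uat}, \ref{app:min} and \ref{app:pod}.

\section{Neural Operators}\label{setup}
We first say what is to be approximated, and then describe the networks.

\subsection{General setup in operator learning}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $s\ge0$. We write $H^s$ for the real Sobolev--Slobodeckij space on $\Omega$, with $H^0=L^2$, and put
\[
X=H^s\cap L^\infty,\qquad \|v\|_X=\|v\|_{H^s}+\|v\|_{L^\infty}.
\]
Thus $X=H^s$ when $s>d/2$. The dimensions $d_a,d_u\ge1$ of the inputs and outputs are arbitrary and fixed.

\begin{defn}[Universality]\label{def:univ}
A family of operators is \emph{universal in $H^s$} if, for every compact $K\subset L^2(\Omega;\R^{d_a})$, every continuous $\cG:K\to H^s(\Omega;\R^{d_u})$ and every $\varepsilon>0$, it contains an operator $\cN$ that maps $K$ into $H^s(\Omega;\R^{d_u})$ and satisfies
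\[
\sup_{a\in K}\|\cG[a]-\cN[a]\|_{H^s}<\varepsilon .
\]
\end{defn}

A compact subset of $H^s$ is compact in $L^2$, and the two topologies agree on it. Hence this property implies the one studied in \cite{podno}. On the other hand, each of our negative results is witnessed by a set $K$ of two inputs with components in $X$, so it also holds for the weaker property.

\subsection{GSO structure}
Let $\Phi=(\phi_1,\dots,\phi_N)$ be orthonormal in $L^2$, and let $\ell_k(v)=\int_\Omega v\phi_k\,\mathrm dx$, applied to each channel of $v$.

\begin{defn}[GSO \cite{podno}]
A GSO with modes $\Phi$ and depth $L$ is a map
\[
\cN=\mathcal Q\circ\cL_{L-1}\circ\sigma\circ\cdots\circ\sigma\circ\cL_0\circ\mathcal P,\qquad
\cL_l[v]=W_lv+b_l+\sum_{k,m=1}^N R_{l;km}\,\ell_m(v)\,\phi_k .
\]
Here $\mathcal P$ and $\mathcal Q$ are pointwise affine maps with constant coefficients, $W_l,R_{l;km}\in\R^{d_v\times d_v}$, $b_l\in\R^{d_v}$, and the width $d_v$ is arbitrary. We call the GSO \emph{mode-wise} if $R_{l;km}=0$ for $k\ne m$, and \emph{coupled} if no such restriction is imposed.
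\end{defn}

The theorem of \cite{podno} concerns coupled networks, whereas their algorithm is mode-wise \cite[Remark 2.1]{podno}. We omit their optional embedding of a physical parameter.

\section{Generalized Spectral Operators and PODNO with a Fixed Basis}\label{main}
From now on, unless stated otherwise, $\Phi$ is chosen before $K$, $\cG$ and $\varepsilon$.

\subsection{POD basis generation}
Given snapshots $V=(v_1,\dots,v_M)$, let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of the Gram matrix $G=(\langle v_i,v_j\rangle_{L^2})$, with orthonormal eigenvectors $w^{(k)}$. If $\lambda_N>0$, the first $N$ POD modes are
\begin{equation}\label{eq:pod}
\phi_k=\lambda_k^{-1/2}\sum_{j=1}^M w^{(k)}_jv_j,\qquad k=1,\dots,N.
\end{equation}
For simple eigenvalues they are unique up to signs, which do not affect the network class. By \emph{PODNO} we mean the mode-wise GSO with these modes.

\subsection{Universal approximation for GSO}
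\begin{assu}[Activation function]\label{as:act}
As in \cite{podno}, $\sigma$ is smooth, globally Lipschitz and not a polynomial.
\end{assu}
\begin{assu}[Regularity of the modes]
Each $\phi_k$ belongs to $X$.
\end{assu}

Both assumptions are in force throughout. Define
\[
\A(\Phi)=\{p(\phi_1,\dots,\phi_N):\ p\text{ a polynomial with }p(0)=0\}\subset X .
\]
Let $S_0=\emptyset$, and let $S_{j+1}$ be the set of all $k$ such that $\ell_k(f)\ne0$ for some polynomial $f$ in $(\phi_m)_{m\in S_j}$, constants being allowed. Thus $S_1$ indexes the modes with nonzero mean. The sets $S_j$ increase and are stationary from $j=N$ on. We consider four conditions.
\begin{itemize}
\item[(D)] \textbf{Density.} $\A(\Phi)$ is dense in $H^s$.
\item[(R)] \textbf{Reachability.} $S_N=\{1,\dots,N\}$.
\item[(C)] \textbf{Connectivity.} The graph on $\{1,\dots,N\}$ that joins $k$ and $m$ when $\|\phi_k\phi_m\|_{L^2}>0$ is connected.
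\item[(N)] \textbf{Nondegeneracy.} Each $\phi_k$ has nonzero mean and is nonzero a.e. If $s>0$, then also $\operatorname{ess\,inf}_\Omega|\Phi|>0$.
\end{itemize}
Clearly (N) implies (R) and (C).

\begin{thm}[Universal approximation theorem]\label{thm:uat}
Let $s\ge0$ and fix $\Phi$.
\begin{enumerate}
\item[(i)] Mode-wise GSOs are universal in $H^s$ if and only if \textup{(D)}, \textup{(R)} and \textup{(C)} hold. Depth $3N+1$ then suffices.
\item[(ii)] Coupled GSOs are universal in $H^s$ if and only if \textup{(D)} holds and some mode has nonzero mean. Depth $4$ then suffices.
\item[(iii)] If \textup{(D)} and \textup{(N)} hold, mode-wise GSOs of depth $3$ are universal in $H^s$.
\item[(iv)] GSOs of depth at most $2$, even coupled ones, are not universal in $H^s$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:uat}. The next theorem, proved in Appendix \ref{app:min}, determines how small $N$ can be.

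\begin{thm}[Least number of modes]\label{thm:min}
Let
\[
\Nmin(d,s)=\begin{cases}
1,&0\le s<1/2,\\
\min\{2,d\},&s=1/2,\\
\min\{3,d\},&1/2<s<1,\\
d,&s\ge1.
\end{cases}
\]
There is an orthonormal system of $\Nmin(d,s)$ modes in $X$ for which mode-wise GSOs of depth $3$ are universal in $H^s$. With fewer modes, universality fails for every system in $X$, even for coupled GSOs of unbounded depth and width.
\end{thm}

Our construction also strengthens \cite[Theorem 3.1]{podno} in its own setting.

\begin{cor}\label{cor:source}
Let $s>d/2$, let $(\phi_k)_{k\ge1}$ be an orthonormal basis of $H^s$, and take $\ell_k=\langle\cdot,\phi_k\rangle_{H^s}$. Restrict Definition \ref{def:univ} to compact sets $K\subset H^s(\Omega;\R^{d_a})$.
\begin{enumerate}
\item[(i)] Coupled GSOs with variable $N$ are universal, whether or not the basis contains a constant.
\item[(ii)] If $\phi_1$ is constant and $s>d/2+1$, they are universal with depth $3$ and a single $N$ that depends only on the basis.
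\end{enumerate}
\end{cor}

\subsection{Universal approximation for PODNO}
In PODNO the basis is dictated by the data. Put $r=\max\{2,\lceil s\rceil\}$. Let $C^r(\bar\Omega)$ consist of the restrictions of $C^r$ functions on a closed ball containing $\bar\Omega$ in its interior, with the quotient norm. We call a function \emph{piecewise Lipschitz} if it is bounded and is Lipschitz on each of countably many compact sets that cover $\Omega$ up to a null set.

\begin{thm}[Number of POD modes]\label{thm:pod}
Let
\[
\Npod(d,s)=d+\min\big\{\max\{1,\lceil2s\rceil\},\,d+1\big\}.
\]
Let $M\ge N$, and let $E$ be the space of polynomials on $\Omega$ up to a fixed degree, with $\dim E\ge M+2$.
\begin{enumerate}
\item[(i)] Suppose $N\ge\Npod(d,s)$. For every $V\in C^r(\bar\Omega)^M$ and Lebesgue almost every $Y\in E^M$, PODNO of depth $3$ with the first $N$ POD modes of $V+Y$ is universal in $H^s$. For $s=0$ the same holds for piecewise Lipschitz $V$.
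\item[(ii)] Suppose $N<\Npod(d,s)$. There is a nonempty open set of $V\in C^r(\bar\Omega)^M$ for which even coupled GSOs of unbounded depth, with the first $N$ POD modes of $V$, are not universal in $H^s$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:pod}.

\begin{remark}\label{rem:gauss}
In (i), $V$ may consist of inputs and outputs $(a_j,\cG[a_j])$ of any operator, provided they have the stated regularity. The perturbation $Y$ may be arbitrarily small and is used only to compute the basis. It is unnecessary for independent snapshots drawn from a Gaussian measure with full support in $C^r(\bar\Omega)$. For these, PODNO is almost surely universal in $H^s$ if and only if $N\ge\Npod(d,s)$; see the end of Appendix \ref{app:pod}.
\end{remark}

\begin{remark}
For $s=0$, the positive statements hold for every globally Lipschitz non-polynomial $\sigma$, such as ReLU. Indeed, a sufficiently fine mollification of $\sigma$ satisfies Assumption \ref{as:act}. It is a uniform limit on $\R$ of Riemann sums $\sum_ic_i\sigma(\cdot-t_i)$. Substituting these sums changes only the width, and the error tends to zero because the layers are Lipschitz on $L^2$.
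\end{remark}

\section{Examples}\label{examples}
In the range $s>d/2$ treated in \cite{podno}, we have $\Nmin=d$ and $\Npod=2d+1$. Table \ref{tab} lists all values for $d=2,3$.

\begin{table}[ht]
\centering
\caption{The pair $(\Nmin,\Npod)$}\label{tab}
{\small
\begin{tabular}{ccccccc}
\toprule
&$s<\frac12$&$s=\frac12$&$\frac12<s<1$&$s=1$&$1<s\le\frac32$&$s>\frac32$\\
\midrule
$d=2$&$(1,3)$&$(2,3)$&$(2,4)$&$(2,4)$&$(2,5)$&$(2,5)$\\
$d=3$&$(1,4)$&$(2,4)$&$(3,5)$&$(3,5)$&$(3,6)$&$(3,7)$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Bases containing the constant function}\label{ex:const}
If $\phi_1$ is constant, then $\ell_k(1)=0$ for $k\ge2$, so a mode-wise GSO sends constant inputs to constant outputs. Thus the hypothesis that drives the proofs in \cite{podno,amor} rules out universality once the couplings are removed. For the Fourier basis this reflects the translation equivariance discussed in \cite{lls}.

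\subsection{The Darcy problem}
In the planar Darcy benchmark \cite{fno,podno}, the permeabilities take two values and the solutions lie in $H^1\cap L^\infty$. Both are piecewise Lipschitz, the latter by the Lipschitz approximation of Sobolev functions \cite[Section 6.6]{eg}. After almost every polynomial perturbation of the snapshots, three POD modes and three layers are therefore universal in $L^2$.

\subsection{The Kadomtsev--Petviashvili equation}
The snapshots used for this equation in \cite{podno} are even in $y$. So are all their POD modes, and (D) fails for every $N$. Hence ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:pod}. This does not prevent the approximation of particular operators on even data.

\section{Conclusion}\label{conclusion}
We characterized the finite bases for which a GSO is universal in $H^s$, and found the least depth and the least number of modes, both for the best basis and for generic POD bases. In particular, truncating a generic POD basis at $\Npod$ modes imposes no error floor on PODNO, however much snapshot energy is discarded.

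The results give no bound on the width, and the bases that we construct with fewer than $d$ modes are rough and not explicit. A natural next question is how the width needed for a given accuracy falls as modes are added.

\appendix
\section{Proof for the Universal Approximation Theorem}\label{app:uat}
We collect two standard tools, prove a lemma on what one more layer can compute, and then prove the theorem.

\subsection{Preliminaries}
Below, $C$ is a constant that may change from line to line, $\id$ is the map $x\mapsto x$ on $\Omega$, and $\rho_\delta$ is a standard mollifier supported in the ball of radius $\delta$.

\begin{prop}[Moser estimates {\cite[Chapter 13, \S3 and \S10]{taylor}}]\label{prop:moser}
We have $\|vw\|_X\le C\|v\|_X\|w\|_X$. Moreover, there is an integer $\kappa=\kappa(s)$ such that for every bounded subset of $X^n$ there is $C$ with
\[
\|F(v)\|_X\le C\|F\|_{C^\kappa([-C,C]^n)},\qquad
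\|F(v)-F(w)\|_X\le C\|F\|_{C^\kappa([-C,C]^n)}\|v-w\|_X
\]
for all $v,w$ in that set and all $F\in C^\infty(\R^n)$.
\end{prop}

The estimates pass from $\R^d$ to $\Omega$ through Stein's extension operator \cite[Chapter VI]{stein}, which is bounded on both $H^s$ and $L^\infty$. The last one follows from the others and the identity $F(v)-F(w)=(v-w)\cdot\int_0^1\nabla F(w+t(v-w))\,\mathrm dt$.

\begin{prop}[Shallow networks {\cite[Theorems 3.1 and 4.1]{pinkus}}]\label{prop:pinkus}
If $\tau\in C^\infty(\R)$ is not a polynomial, the span of the functions $z\mapsto\tau(w\cdot z+b)$ is dense in $C^\kappa([-C,C]^n)$ for all $\kappa$, $C$ and $n$.
\end{prop}

\subsection{GSO approximations of elementary operators}
Fix a compact set $K\subset L^2(\Omega;\R^{d_a})$ and one of the two network classes. Consider the scalar-valued GSOs of depth $j$ that map $K$ to a bounded subset of $X$. Let $\cT_j$ be their closure in the norm $\sup_{a\in K}\|T[a]\|_X$. A function in $X$ is identified with the constant operator taking that value. In the next lemma, $k=m$ in the mode-wise case, and $k,m$ are arbitrary in the coupled case.

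\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] $\cT_j$ is a closed linear space, and $\ell_m(1)\phi_k\in\cT_1$.
\item[(b)] If $T\in(\cT_j)^n$ and $F\in C^\infty(\R^n)$, then $F(T)$ and $\ell_m(F(T))\phi_k$ belong to $\cT_{j+1}$. In particular $\cT_j\subset\cT_{j+1}$.
\item[(c)] If all modes belong to $\cT_j$ and $f$ is a polynomial in the modes, then $a\mapsto\ell_m(fa_i)\phi_k$ belongs to $\cT_{j+1}$ for each component $a_i$ of the input.
\end{enumerate}
\end{lemma}

\begin{proof}
Networks of equal depth can be run in parallel, and pointwise affine maps can be absorbed into an adjacent layer. Neither operation leaves the network class. This gives (a), since $\mathcal P$ can create the channel $1$.

For (b), let $\tilde T$ be a network of depth $j$ close to $T$, and let $\tilde F$ be a shallow $\sigma$-network close to $F$ in $C^\kappa$ on a large cube. Then $\tilde F(\tilde T)$ and $\ell_m(\tilde F(\tilde T))\phi_k$ are networks of depth $j+1$. Proposition \ref{prop:moser} bounds their errors by $C(\|\tilde F-F\|_{C^\kappa}+\sup_K\|\tilde T-T\|_X)$.

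For (c), observe that for each $g\in L^\infty$,
\begin{equation}\label{eq:dq}
h^{-1}\big(\sigma(g+ha_i)-\sigma(g)\big)\to\sigma'(g)a_i\quad\text{in }L^2\text{ as }h\to0,
\end{equation}
by dominated convergence. The convergence is uniform on $K$, because these maps of $a$ have a common Lipschitz constant. Taking a constant $g$ with $\sigma'(g)\ne0$ and iterating, we find networks of depth $j$ that approximate $a_i$ in $L^2$ uniformly on $K$.

Every shallow $\sigma$-network $\tilde F$ is globally Lipschitz, and $\ell_m$ is continuous on $L^2$. Hence $\ell_m(\tilde F(a_i,\Phi))\phi_k\in\cT_{j+1}$. By \eqref{eq:dq} with $g=w\cdot\Phi+b$, also $\ell_m(\sigma'(w\cdot\Phi+b)a_i)\phi_k\in\cT_{j+1}$. Finally, Proposition \ref{prop:pinkus} for $\tau=\sigma'$ shows that $f$ is an $L^\infty$ limit of linear combinations of the functions $\sigma'(w\cdot\Phi+b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uat}}
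Output components can be treated separately, so let $d_u=1$.

\textbf{(Step 1) Reduction.} Assume (D). By a partition of unity on $K$, finite sums of operators $a\mapsto c(a)g$, with $c\in C(K)$ and $g\in\A(\Phi)$, are dense in $C(K;H^s)$. It suffices to approximate one such operator.

Let $\Lambda_m$ be the set of functionals $a\mapsto\ell_m(fa_i)$ from Lemma \ref{lem:rules}(c). The products $f\phi_m$ span $\A(\Phi)$, which is dense in $L^2$, so $\bigcup_m\Lambda_m$ separates the points of $K$. If $\phi_m\ne0$ a.e., then $\Lambda_m$ alone does so, since $\phi_m(a_i-a_i')\perp\A(\Phi)$ forces $a_i=a'_i$. By the Stone--Weierstrass theorem, polynomials $q(\alpha)$ in finitely many members $\alpha=(\alpha_1,\dots,\alpha_n)$ of a separating family are dense in $C(K)$.

\textbf{(Step 2) Sufficiency in (i) and (ii).} Consider mode-wise networks. Lemma \ref{lem:rules}(a),(b) and induction give $\phi_k\in\cT_j$ for $k\in S_j$. By (R), all modes lie in $\cT_N$. Hence $\alpha\phi_m\in\cT_{N+1}$ for $\alpha\in\Lambda_m$.

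A scalar can be passed from one mode to a neighbouring one. If $c\phi_k\in\cT_j$ with $c\in C(K)$ and $j\ge N$, then
\begin{equation}\label{eq:pass}
\ell_m\big((c\phi_k)\phi_k\phi_m\big)\phi_m=\|\phi_k\phi_m\|_{L^2}^2\,c\phi_m\in\cT_{j+1}.
\end{equation}
By (C), at most $N-1$ such steps give $\alpha\phi_1\in\cT_{2N}$ for all $\alpha\in\bigcup_m\Lambda_m$.

Given $q(\alpha)$, choose an odd $\nu\ge\deg q$. Then $q(\alpha)\phi_1^\nu$ is a polynomial in $\phi_1,\alpha_1\phi_1,\dots,\alpha_n\phi_1$, and $\ell_1(\phi_1^\nu)>0$. Lemma \ref{lem:rules}(b) gives $q(\alpha)\phi_1\in\cT_{2N+1}$, and \eqref{eq:pass} gives $q(\alpha)\phi_k\in\cT_{3N}$ for all $k$. Each $g\in\A(\Phi)$ has the form $\sum_k\phi_kp_k(\Phi)$, so $q(\alpha)g\in\cT_{3N+1}$, as required.

For coupled networks, one nonzero mean puts all modes in $\cT_1$, and \eqref{eq:pass} is not needed. The same argument gives $\alpha\phi_1\in\cT_2$, $q(\alpha)\phi_k\in\cT_3$ and $q(\alpha)g\in\cT_4$.

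\textbf{(Step 3) Proof of (iii).} By (N), all modes lie in $\cT_1$, so $\alpha\phi_k\in\cT_2$ for $\alpha\in\Lambda_k$. Let $g=p(\Phi)$, and let $\chi_k\in C_c^\infty(\R^N)$ be supported in $\{z_k\ne0\}$. The function
\[
F(z,y)=\chi_k(z)\,p(z)\,q(y/z_k),
\]
extended by zero to $z_k=0$, is smooth. Therefore $F(\Phi,\alpha\phi_k)=q(\alpha)\chi_k(\Phi)g\in\cT_3$ for every tuple $\alpha$ from $\Lambda_k$. Since $\Lambda_k$ separates points, $c\,\chi_k(\Phi)g\in\cT_3$ for all $c\in C(K)$.

Given a small $\eta>0$, choose the $\chi_k$ so that $0\le\sum_k\chi_k\le1$, with sum $1$ on $\{\eta\le|z|\le\|\Phi\|_{L^\infty}\}$. If $s>0$, then $\sum_k\chi_k(\Phi)=1$ for small $\eta$, and $cg\in\cT_3$. If $s=0$, then $\sum_k\chi_k(\Phi)g\to g$ in $L^2$ as $\eta\to0$, which is enough.

\textbf{(Step 4) Necessity in (i) and (ii).} Here and in Step 5, only the first input component is nonzero. Universality implies that the outputs $\cN[0]$ are dense in $H^s$. For each fixed $a\ne0$, it also implies that the differences $\cN[a]-\cN[0]$ are dense.

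For the input $t\phi_1$, $t\in\{0,1\}$, every channel has the form $F_t(\Phi)$ with $F_t$ smooth and $F_0(0)=F_1(0)$. This follows by induction over the layers, because the spectral term only adds a linear function of $\Phi$. Thus $\cN[\phi_1]-\cN[0]=F(\Phi)$ with $F$ smooth and $F(0)=0$. By Proposition \ref{prop:moser} and polynomial approximation in $C^\kappa$, this function lies in the closure of $\A(\Phi)$. So (D) is necessary in both classes. If all modes have mean zero, then $\cN[0]$ is constant. This completes (ii).

Now let $\cN$ be mode-wise. For $k\notin S_N=S_{N+1}$, the functional $\ell_k$ annihilates all polynomials in $(\phi_m)_{m\in S_N}$, hence all continuous functions of these modes. By induction, every channel for the input $0$ is such a function. Thus $\cN[0]\perp\phi_k$, and (R) is necessary.

If (C) fails, split the indices into nonempty sets $I,J$ with no edge between them. Put $\Omega_I=\bigcup_{k\in I}\{\phi_k\ne0\}$. The modes in $J$ vanish a.e.\ on $\Omega_I$, and for $k\in I$ the functional $\ell_k$ depends only on values in $\Omega_I$. Hence each layer preserves equality on $\Omega_I$. So $\cN[\phi_m]=\cN[0]$ on $\Omega_I$ for $m\in J$, and universality fails.

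\textbf{(Step 5) Proof of (iv).} Take a ball $U\Subset\Omega$ and a nonzero $a\in C_c^\infty(U)$ with $\ell_k(a)=0$ for all $k\le N$. After the first layer, the states for $a$ and $0$ agree outside $U$. If $L\le2$, the restriction of $\cN[a]-\cN[0]$ to $\Omega\setminus U$ therefore lies in the span of the restricted modes. This space has finite dimension, so the differences are not dense. \qed

\subsection{Proof of Corollary \ref{cor:source}}
Here $X=H^s$. Parts (a) and (b) of Lemma \ref{lem:rules} use only the continuity of $\ell_m$ on $X$, so they remain valid. Also $a_i\in\cT_1$, since $K$ is bounded in $X$.

(i) Allow any $N$ in the definition of $\cT_j$. Some $\ell_m(1)$ is nonzero, so $\cT_1$ contains all modes. It also contains all operators $\ell_m(a_i)\phi_k$. By completeness, it contains every $g\in H^s$ and every $\ell_m(a_i)\cdot1$. Hence $q(\alpha)g\in\cT_2$ for every polynomial $q$ in the coefficients $\alpha$ of $a$. These coefficients separate points, and we conclude as in Step 1.

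(ii) Choose $N$ and a map $\Psi$ with components in the span of $\phi_1,\dots,\phi_N$ such that $\Psi-\id$ has an extension of small norm in $H^s(\R^d)\subset C^1$. Then $\Psi$ extends to an $H^s$ diffeomorphism of $\R^d$. For $s>d/2+1$, composition with such a map is an isomorphism of $H^s(\R^d)$ \cite[Theorem 1.1 and Appendix B]{ikt}. So the functions $F(\Psi)$, $F\in C_c^\infty(\R^d)$, are dense in $H^s$. As $1\in\A(\Phi)$, Proposition \ref{prop:moser} yields (D).

For the Sobolev--Slobodeckij inner product, $\ell_1$ is a nonzero multiple of the integral. Thus all modes lie in $\cT_1$, and $(\int_\Omega fa_i)\cdot1\in\cT_2$ for $f\in\A(\Phi)$. These functionals $\alpha$ separate points, and $q(\alpha)g\in\cT_3$ for $g\in\A(\Phi)$. \qed

\section{Proof for the Least Number of Modes}\label{app:min}
By Theorem \ref{thm:uat}, the main task is to find the least $N$ for which some $\Phi\in X^N$ satisfies (D). We ignore orthonormality until the last subsection.

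\subsection{Preliminaries}
Let $0<s<1$ and $[g]_s^2=\iint_{\Omega\times\Omega}|g(x)-g(x')|^2|x-x'|^{-d-2s}\,\mathrm dx\,\mathrm dx'$. Suppose that $v_n\to v$ in $H^s$, and that $F_n\to F$ locally uniformly with bounded Lipschitz constants. Then
\begin{equation}\label{eq:lip}
F_n(v_n)\to F(v)\quad\text{in }H^s .
\end{equation}
Indeed, every subsequence has a further one along which $v_n$ and its weighted differences converge a.e.\ with $L^2$ majorants, and dominated convergence applies.

Next, suppose that $|g|\le A$ and $|g(x)-g(x')|\le A|x-x'|/\varrho(x)$ for a.e.\ $x,x'\in\Omega$. Then
\begin{equation}\label{eq:semi}
[g]_s^2\le2A^2\int_{\{g\ne0\}}\int_{\R^d}\min\Big\{2,\frac{|z|}{\varrho(x)}\Big\}^2\frac{\mathrm dz\,\mathrm dx}{|z|^{d+2s}}
=CA^2\int_{\{g\ne0\}}\varrho^{-2s}\,\mathrm dx .
\end{equation}

\begin{prop}[van Kampen--Flores {\cite[Theorem 5.1.1]{mat}}]\label{prop:k5}
For every continuous map from the complete graph $K_5$ to $\R^2$, the images of some two disjoint edges meet.
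\end{prop}

\subsection{Lower bounds}
\begin{lemma}\label{lem:lower}
If $\Phi\in X^N$ satisfies \textup{(D)}, then $N\ge\Nmin(d,s)$.
\end{lemma}

\begin{proof}
The case $s<1/2$ is trivial. Choose polynomial maps $p_n$ with $p_n(\Phi)\to\id$ in $H^s$.

\textbf{(Step 1)} Let $s\ge1$. The gradients of $p_n(\Phi)$ have rank at most $N$ a.e., and a subsequence converges a.e.\ to the identity matrix. Hence $N\ge d$.

In the remaining steps $1/2\le s<1$. Cut off $p_n$ outside the range of $\Phi$, and approximate $\Phi$ by smooth maps. By \eqref{eq:lip}, we obtain smooth $F_n:\R^N\to\R^d$ and $\Psi_n:\R^d\to\R^N$ with $F_n(\Psi_n)\to\id$ in $H^s$.

\textbf{(Step 2)} Suppose $d\ge2$ and $N=1$. Take $\psi\in C_c^\infty(\Omega)$ with integral $1$, and put
\[
b=(\partial_2\psi,-\partial_1\psi,0,\dots,0),\qquad J(u,w)=\int_\Omega u\,b\cdot\nabla w\,\mathrm dx .
\]
The form $J$ is bounded on $H^{1/2}\times H^{1/2}$, by the duality of $H^{1/2}(\R^d)$ and $H^{-1/2}(\R^d)$. Integration by parts gives $J(x_1,x_2)=1$. For the first two components $u,w$ of $F_n(\Psi_n)$ we have $u\nabla w=\nabla(G_n(\Psi_n))$, where $G_n'=F_{n,1}F_{n,2}'$. Since $\operatorname{div}b=0$, this gives $J(u,w)=0$ for all $n$, a contradiction.

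\textbf{(Step 3)} Suppose $s>1/2$, $d\ge3$ and $N=2$. Take five points, no four coplanar, in a small ball compactly contained in $\Omega$. Let $\Gamma$ be the union of the ten segments joining them. Disjoint edges are at distance at least $2\eta$ for some $\eta>0$. By Proposition \ref{prop:k5}, for every small $z$ the map $\Psi_n$ identifies two points on disjoint edges of $\Gamma+z$. Hence $f_n=F_n(\Psi_n)-\id$ satisfies $\max_{\Gamma+z}|f_n|\ge\eta$.

On the other hand, for a fixed small $\delta$ and all smooth $f$,
\[
\int_{|z|<\delta}\max_{\Gamma+z}|f|^2\,\mathrm dz\le C\|f\|_{H^s}^2 .
\]
To see this, multiply $f$ by a cutoff in $\Omega$, and consider an edge with direction $\theta$. Use $H^s(\R)\subset L^\infty(\R)$ on each line parallel to $\theta$, followed by Plancherel's bound $\int_{\theta^\perp}\|f(y+\cdot\,\theta)\|^2_{H^s(\R)}\,\mathrm dy\le C\|f\|^2_{H^s(\R^d)}$. Since $f_n\to0$ in $H^s$, we have a contradiction.
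\end{proof}

\subsection{Upper bounds}
\begin{lemma}\label{lem:upper}
For $N=\Nmin(d,s)$, some $\Psi\in X^N$ with values in $[1,2]^N$ satisfies \textup{(D)}.
\end{lemma}

\begin{proof}
If $N=d$, take an invertible affine map sending $\Omega$ into $[1,2]^d$. Polynomials vanishing at $0$ are dense in every $C^\kappa([1,2]^d)$, so (D) holds. The case $s=0$ follows from the case $s=1/4$. We may thus assume $0<s<1$ and $N<d$. Put $j=\lfloor2s\rfloor$, so that $(j,N)$ is $(0,1)$, $(1,2)$ or $(1,3)$, according as $s<1/2$, $s=1/2$ or $s>1/2$.

\textbf{(Step 1) Projection onto a skeleton.} Tile $\R^d$ by the cubes $c+[-1,1]^d$, $c\in2\mathbb Z^d$. For $x=c+y$ in such a cube, let $\omega(x)$ be the $(j+1)$-th smallest of $|y_1|,\dots,|y_d|$. This function is periodic, $1$-Lipschitz and at most $1$. In each cube $|\{\omega<t\}|\le Ct^{j+1}$. Since $2s<j+1$, the function $\omega^{-2s}$ is locally integrable. Where $\omega>0$, define
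\[
P(x)=c+\big(\tau(y_i/\omega(x))\big)_{i=1}^d,\qquad\tau(t)=\max\{-1,\min\{t,1\}\}.
\]
At least $d-j$ of the entries $\tau(y_i/\omega)$ equal $\pm1$, so $P(x)$ lies on a $j$-dimensional face of the cube. The definitions agree on common faces, and $|\nabla P|\le C/\omega$. Consequently
\begin{equation}\label{eq:P}
|P(x)-P(x')|\le C|x-x'|/\omega(x).
\end{equation}
Here we use the gradient bound if $|x-x'|\le\omega(x)/2$, and the boundedness of $P(x)-x$ otherwise.

Let $P_h(x)=hP(x/h)$ for $0<h<1$. Then $|P_h-\id|\le Ch$. Applying \eqref{eq:semi} with $A=Ch$ and $\varrho(x)=h\omega(x/h)$ gives $[P_h-\id]_s^2\le Ch^{2-2s}$. Hence $P_h\to\id$ in $H^s$. The map $P_h$ takes values in the $j$-skeleton $\Gamma_h$ of the scaled cubes that meet $\Omega$, which is a finite set or a finite graph.

\textbf{(Step 2) Maps that factor through the skeleton.} The set $\mathcal B$ of $H^s$ maps $\Omega\to[1,2]^N$ is complete in the $H^s$ metric. By extension, truncation and mollification, it has a dense subset of maps $\Psi_0$ that are smooth on $\R^d$, have bounded derivatives, and take values in a compact subset of $(1,2)^N$. Fix such a $\Psi_0$.

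Let $\iota_h:\Gamma_h\to\R^N$ be affine on edges. Choose its values at the vertices within $h^2$ of those of $\Psi_0$, and so that any $N+1$ of them are affinely independent. On $\Gamma_h$, the difference $\iota_h-\Psi_0$ is bounded by $Ch^2$ and is $Ch$-Lipschitz. Together with \eqref{eq:lip} and Step 1, this gives
\[
\Psi_h:=\iota_h\circ P_h\to\Psi_0\quad\text{in }H^s,
\]
and $\Psi_h\in\mathcal B$ for small $h$.

\textbf{(Step 3) Recovering $P_h$ from $\Psi_h$.} Fix $h$. We claim that $P_h$ lies in the $H^s$ closure of the linear space $\{F(\Psi_h):F:\R^N\to\R^d\text{ Lipschitz}\}$.

Two distinct edges of $\Gamma_h$ have images that are disjoint or meet in one point at a nonzero angle. Therefore every Lipschitz map on $\Gamma_h$ that is constant on the fibres of $\iota_h$ equals $F\circ\iota_h$ for a Lipschitz $F$, which we extend to $\R^N$. If $N=2j+1$, then $\iota_h$ is injective by general position, and the claim follows.

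Let $s=1/2$ and $N=2$. The points of $\Gamma_h$ that share their image with another point form a finite set $\Sigma$ containing no vertex. For small $\epsilon$, let $\chi_\epsilon:\R^d\to[0,1]$ be $\epsilon^{-1}$-Lipschitz, equal to $1$ on $\Sigma$, and zero at distance at least $\epsilon$ from $\Sigma$. The map $z\mapsto(1-\chi_\epsilon(z))z$ is constant on the fibres of $\iota_h$. Hence
\[
P_h=F_\epsilon(\Psi_h)+g_\epsilon,\qquad g_\epsilon=\chi_\epsilon(P_h)P_h,
\]
with $F_\epsilon$ Lipschitz. From here on, constants may depend on $h$ but not on $\epsilon$. By \eqref{eq:P} and \eqref{eq:semi},
\[
[g_\epsilon]_{1/2}^2\le C\int_{\{g_\epsilon\ne0\}}\frac{\mathrm dx}{\epsilon\,\omega(x/h)} .
\]
Work in one cube, with $x/h=c+y$. If $g_\epsilon(x)\ne0$, then $|\tau(y_i/\omega)-t|<\epsilon/h$ for one of finitely many pairs $(i,t)$ with $|t|<1$. For small $\epsilon$ this forces $|y_i|<\omega$, so that $\omega=\min_{l\ne i}|y_l|$. With the other coordinates fixed, $y_i$ is thus confined to an interval of length $2\epsilon\omega/h$, on which $\omega$ does not vary. By Fubini's theorem, the last integral is bounded and $|\{g_\epsilon\ne0\}|\le C\epsilon$. Hence $g_\epsilon\to0$ weakly in $H^{1/2}$. A closed linear subspace is weakly closed, which proves the claim.

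\textbf{(Step 4) Baire category.} Let $\mathcal U_n$ be the set of $\Psi\in\mathcal B$ such that $\|F(\Psi)-\id\|_{H^s}<1/n$ for some Lipschitz $F$. It is open by \eqref{eq:lip} and dense by Steps 1--3. Choose $\Psi\in\bigcap_n\mathcal U_n$, with corresponding maps $F_n$.

For $g\in C_c^\infty(\R^d)$, \eqref{eq:lip} gives $(g\circ F_n)(\Psi)\to g$. So Lipschitz functions of $\Psi$ are dense in $H^s$. On $[1,2]^N$, every Lipschitz function is a uniform limit of polynomials that vanish at $0$ and have bounded Lipschitz constants on that cube. One more use of \eqref{eq:lip} gives (D).
\end{proof}

\subsection{Proof of Theorem \ref{thm:min}}
The negative statement follows from Theorem \ref{thm:uat}(ii) and Lemma \ref{lem:lower}. For the positive one, take $\Psi$ from Lemma \ref{lem:upper}. Its components are linearly independent, since otherwise fewer functions would satisfy (D). Let $G$ be their Gram matrix, and put $\Phi=OG^{-1/2}\Psi$ with $O$ orthogonal. Then $\Phi$ is orthonormal, satisfies (D), and is bounded away from $0$.

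For a fixed vector $\xi\ne0$, all coordinates of $O\xi$ are nonzero for almost every $O$. Apply this to $G^{-1/2}\int_\Omega\Psi$ and, using Fubini's theorem, to $G^{-1/2}\Psi(x)$. It follows that (N) holds for almost every $O$, and Theorem \ref{thm:uat}(iii) applies. \qed

\section{Proof for the Number of POD Modes}\label{app:pod}
We show that (D) holds when the self-intersections of $\Phi$ are small enough, and then estimate them for POD modes.

\subsection{Density in the presence of self-intersections}
For $\Phi\in C^r(\bar\Omega)^N$, extended to a ball, define
\[
H_\Phi(x,\theta,t)=\int_0^1D\Phi(x+\zeta t\theta)\,\theta\,\mathrm d\zeta
\]
on the compact set $\Theta=\{(x,\theta,t):\ |\theta|=1,\ t\ge0,\ x\in\bar\Omega,\ x+t\theta\in\bar\Omega\}$. This function is Lipschitz, and it equals $(\Phi(x+t\theta)-\Phi(x))/t$ for $t>0$. Let $B$ be the compact set of first coordinates of its zeros. Thus $x\in B$ exactly when $D\Phi(x)$ is not injective or $\Phi(x)=\Phi(y)$ for another $y\in\bar\Omega$. Let $B_\delta$ be the closed $\delta$-neighbourhood of $B$ in $\R^d$.

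\begin{lemma}\label{lem:dense}
Suppose that $N\ge\Npod(d,s)$, that $\Phi$ has no zero in $\bar\Omega$, and that
\begin{equation}\label{eq:mink}
\liminf_{\delta\to0}\delta^{d-N}|B_\delta|<\infty .
\end{equation}
Then \textup{(D)} holds.
\end{lemma}

\begin{proof}
Let $u$ be a continuous functional on $H^s$ that annihilates $\A(\Phi)$. We regard it as an element of $H^{-s}(\R^d)$ supported in $\bar\Omega$, and must show that $u=0$. Since $\Phi$ avoids $0$, polynomial approximation in $C^r$ shows that $u$ annihilates $F(\Phi)$ for all $F\in C^r(\R^N)$.

\textbf{(Step 1) $u$ is supported in $B$.} Let $x_0\in\bar\Omega\setminus B$. There are a linear map $\pi:\R^N\to\R^d$ and an open ball $U\ni x_0$ such that $\gamma=\pi\circ\Phi|_U$ is a $C^r$ diffeomorphism onto an open set. Choose a smooth $\chi$ that equals $1$ near $\Phi(x_0)$ and vanishes on the compact set $\Phi(\bar\Omega\setminus U)$. For smooth $f$ supported close enough to $x_0$, extend $f\circ\gamma^{-1}$ by zero and put $F(z)=\chi(z)(f\circ\gamma^{-1})(\pi z)$. Then $F\in C^r$ and $F(\Phi)=f$ on $\bar\Omega$, so $u(f)=0$.

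\textbf{(Step 2) $u=0$.} If $N\ge2d+1$, then \eqref{eq:mink} forces $B=\emptyset$, because otherwise $|B_\delta|\ge c\delta^d$. If $N\le2d$, then $n:=N-d\ge\max\{1,2s\}$, and we use a mollification argument of Agmon and H\"ormander (cf.\ \cite[Theorem 7.1.27]{horm}). The function $u*\rho_\delta$ is supported in $B_\delta$. Along a sequence $\delta\to0$ furnished by \eqref{eq:mink},
\[
\|u*\rho_\delta\|_{L^1}^2\le|B_\delta|\,\|u*\rho_\delta\|_{L^2}^2\le C\int_{\R^d}\delta^n|\hat\rho_1(\delta\xi)|^2|\hat u(\xi)|^2\,\mathrm d\xi .
\]
The integrand tends to zero pointwise and is at most $C(1+|\xi|)^{-n}|\hat u(\xi)|^2$, which is integrable. Hence $u=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pod}(i)}
Let $e=(e_1,\dots,e_D)$ be an $L^2$-orthonormal basis of $E$. We use only that $e\in C^r(\bar\Omega)^D$ and
\begin{equation}\label{eq:probe}
D\ge M+2,\qquad \int_\Omega e\,\mathrm dx\ne0,\qquad e\ne0\text{ on }\bar\Omega,\qquad H_e\ne0\text{ on }\Theta .
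\end{equation}
The last three properties hold because $E$ contains the affine functions.

Call a tuple of snapshots \emph{good} if its Gram matrix has simple positive eigenvalues and its first $N$ modes satisfy (D) and (N). By Theorem \ref{thm:uat}(iii), it suffices to show that $V+Y$ is good for almost every $Y$. Goodness is a Borel condition: where the eigenvalues are simple, the modes depend continuously on the snapshots up to sign, and (D) and (N) are countable intersections of open conditions.

\textbf{(Step 1) Rotations that preserve the Gram matrix.} Write $V+Y=V^\perp+Z^\top e$, where the components of $V^\perp$ are fixed and orthogonal to $E$, and $Z\in\R^{D\times M}$. The Gram matrix is $G^\perp+Z^\top Z$. Its discriminant is a nonzero polynomial in $Z$, since $Z^\top Z$ can be any positive semidefinite matrix. So for almost every $Z$, the eigenvalues are simple and positive and $Z$ has rank $M$. Fix such a $Z$.

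Replacing $Z$ by $OZ$, with $O$ orthogonal, leaves the Gram matrix unchanged. By \eqref{eq:pod}, the modes become
\[
\Phi=\Phi^\perp+AO^\top e,\qquad A=\operatorname{diag}(\lambda_k^{-1/2})\,(w^{(1)},\dots,w^{(N)})^\top Z^\top .
\]
Here $\Phi^\perp$ and $A$ do not depend on $O$, and $A$ has rank $N$. Lebesgue measure is invariant under $Z\mapsto OZ$. By Fubini's theorem, it therefore suffices to prove (D) and (N) almost surely for Haar-distributed $O$.

For $\xi\ne0$, the vector $O^\top\xi$ is uniform on a sphere in $\R^D$. The projection of the uniform law on the unit sphere to $\R^N$ has density $c(1-|z|^2)_+^{(D-N-2)/2}$, which is bounded since $D\ge N+2$. Thus $AO^\top\xi$ has a density, and
\begin{equation}\label{eq:ball}
\mathbb P\big(|z+AO^\top\xi|\le\delta\big)\le C(\delta/|\xi|)^N\qquad\text{for all }z\in\R^N .
\end{equation}

\textbf{(Step 2) Condition (N).} Taking $\xi=\int_\Omega e$ shows that all means are almost surely nonzero. Taking $\xi=e(x)$ and using Fubini's theorem shows that each mode is almost surely nonzero a.e.

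For $C^r$ snapshots, $\Phi$ and $H_\Phi$ are Lipschitz uniformly in $O$. If $\Phi$ has a zero in $\bar\Omega$, then $|\Phi|\le C\delta$ at a point of a fixed $\delta$-net of $\bar\Omega$ with at most $C\delta^{-d}$ elements. By \eqref{eq:ball}, this has probability at most $C\delta^{N-d}$, which tends to $0$. So $\Phi$ almost surely has no zero.

\textbf{(Step 3) Condition (D).} Fix $x\in\R^d$ and $0<\delta\le1$. The part of $\Theta$ whose first coordinate is within $\delta$ of $x$ has a $C\delta$-net with at most $C\delta^{-d}$ elements, since $(\theta,t)$ has $d$ degrees of freedom. If $x\in B_\delta$, then $|H_\Phi|\le C\delta$ at a point of this net. Now $H_\Phi=H_{\Phi^\perp}+AO^\top H_e$, and $|H_e|$ is bounded below on $\Theta$. So \eqref{eq:ball} gives $\mathbb P(x\in B_\delta)\le C\delta^{N-d}$. Integrating over $x$ yields $\mathbb E|B_\delta|\le C\delta^{N-d}$. By Fatou's lemma, \eqref{eq:mink} holds almost surely, and Lemma \ref{lem:dense} gives (D).

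\textbf{(Step 4) Piecewise Lipschitz snapshots.} Let $s=0$. Step 1 and the first paragraph of Step 2 still apply, and they give (N). Choose compact sets $\Omega_i$, covering $\Omega$ up to a null set, on each of which all snapshots are Lipschitz.

Fix $x$, $i$ and $\eta>0$. Apply the net argument of Step 2 to $y\mapsto\Phi(y)-\Phi(x)$ on $\{y\in\Omega_i:|y-x|\ge\eta\}$, with $\xi=e(y)-e(x)$. Since $N>d$, this map almost surely has no zero. Taking countable unions and using Fubini's theorem, we find that $\Phi$ is almost surely injective on a Borel set of full measure.

An injective Borel map between such sets has a Borel inverse \cite[Corollary 15.2]{kechris}. So every $g\in L^2$ equals $F(\Phi)$ for some $F\in L^2(\Phi_\#\mathrm dx)$. The measure $\Phi_\#\mathrm dx$ has compact support and no atom at $0$, so polynomials vanishing at $0$ are dense in that space. This is (D). \qed

\subsection{Proof of Theorem \ref{thm:pod}(ii)}
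The hypothesis means that either $N\le d$, or $d<N\le2d$ and $N-d<2s$. Say that $\Phi$ has a \emph{crossing} at two distinct points $x_0,y_0\in\Omega$ if $\Phi(x_0)=\Phi(y_0)$, both $D\Phi(x_0)$ and $D\Phi(y_0)$ have rank $\min\{d,N\}$, and their ranges together span $\R^N$.

\textbf{(Step 1) A crossing contradicts (D).} Near $(x_0,y_0)$, the set $\{(x,y):\Phi(x)=\Phi(y)\}$ is a manifold of dimension $2d-N$. Its two projections to $\Omega$ are submersions if $N\le d$ and immersions if $N>d$. Push forward the surface measure of a small piece of it (a point mass if $N=2d$) by each projection, and let $\nu$ be the difference. The two measures have disjoint compact supports in $\Omega$, so $\nu\ne0$. By construction, $\nu$ annihilates $\A(\Phi)$.

If $N\le d$, then $\nu$ has a bounded density. Otherwise $|\nu|$ gives mass at most $C\delta^{2d-N}$ to each ball of radius $\delta$, so
\[
\|\nu*\rho_\delta\|_{L^2}^2\le\|\nu*\rho_\delta\|_{L^\infty}\|\nu*\rho_\delta\|_{L^1}\le C\delta^{d-N}.
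\]
Hence $\int_{|\xi|\le R}|\hat\nu|^2\le CR^{N-d}$ for $R\ge1$. Since $2s>N-d$, summing over dyadic shells shows that $\int(1+|\xi|)^{-2s}|\hat\nu|^2<\infty$. In both cases $\nu$ is a nonzero continuous functional on $H^s$, and (D) fails.

\textbf{(Step 2) Crossings occur on an open set.} Since $N\le2d$, some smooth $\Psi=(\psi_1,\dots,\psi_N)$ has a crossing. Its components are then linearly independent. Crossings survive invertible linear maps of $\R^N$, so we may take $\Psi$ orthonormal. By the implicit function theorem, they also survive $C^1$-small perturbations.

The snapshots $(\psi_1,\dots,\psi_N,0,\dots,0)$ have Gram matrix $\operatorname{diag}(I_N,0)$. For nearby $V$, the spectral projector $\Pi$ of the Gram matrix onto its $N$ largest eigenvalues is close to $\operatorname{diag}(I_N,0)$. The first $N$ POD modes span the same space as the functions $\sum_j\Pi_{jk}v_j$, $k\le N$, and these are $C^r$-close to the $\psi_k$. So the modes have a crossing. Step 1 and Theorem \ref{thm:uat}(ii) finish the proof. \qed

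\subsection{Proof of the Gaussian statement in Remark \ref{rem:gauss}}
Let $\mu$ be the joint law of the $M$ snapshots. If $N<\Npod$, the open set of Theorem \ref{thm:pod}(ii) has positive $\mu$-measure.

Let $N\ge\Npod$. The Cameron--Martin space of one snapshot is dense in $C^r(\bar\Omega)$, and \eqref{eq:probe} is stable under small perturbations. So this space contains a finite-dimensional $E$ satisfying \eqref{eq:probe}, and the proof of Theorem \ref{thm:pod}(i) applies to it. If $\mathcal Z$ is the set of tuples that are not good, Fubini's theorem gives $\mu(\mathcal Z-Y)=0$ for some $Y\in E^M$. By the Cameron--Martin theorem, translation by $Y$ preserves $\mu$-null sets. Hence $\mu(\mathcal Z)=0$. \qed

\end{document}
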